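# How Long Must a Ranking Be? Risk-Aware Preference-Based Reinforcement Learning without a Known Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-aware preference-based reinforcement learning needs the sizes of rewards as well as their order. Existing guarantees read these sizes off a link function that is assumed known. We remove this assumption. An evaluator ranks up to $n$ trajectories by reward plus i.i.d. noise, whose density is unknown and has $\beta\ge1$ derivatives. For every Lipschitz quantile risk objective, nested or static, we prove that the minimax regret over $T$ rollouts depends on $T$ and $n$ as
$$\tilde\Theta\big(\sqrt T+T\,n^{-\beta-1/2}\big).$$
Up to logarithms, lists of length $T^{1/(2\beta+1)}$ are therefore necessary and sufficient to recover the known-link rate $\sqrt T$. For densities that are analytic on a central window, the required length is $(\log T)^{\Theta(1)}$. No fixed length gives sublinear regret.

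## 1 Introduction

Preference-based reinforcement learning (PbRL) replaces numerical rewards by judgments about trajectories. In safety-critical applications the learner should guard against bad outcomes, for instance by maximizing conditional value-at-risk (CVaR). Zhao et al. (2024) formulated this problem for nested and static quantile objectives and proposed the algorithm RA-PbRL. They assume that pairwise preferences follow a known link function, such as the Bradley–Terry link. They leave $n$-wise comparisons as an open direction.

These two points are connected. Choosing between a safe outcome and a gamble requires knowing *how much* worse the bad outcome is. With pairwise feedback, that information comes from the assumed link, and the optimal policy is undetermined without it (Wang et al., 2023). We ask whether longer comparisons can replace the assumption, and how long they must be. There are three obstacles.

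**The rewards may take very few values.** Semiparametric methods usually rely on a continuously distributed index. A finite MDP may have only three distinct outcomes.

**A finite list blurs the noise.** A rank in a list of length $n$ locates a quantile only to within $n^{-1/2}$. More lists reduce the variance, but do not directly reduce this blur.

**A ranking contains more than ranks.** A lower bound must control the joint law of the whole permutation, including its local patterns, over many rounds.

Our contributions are as follows.

1. We give an algorithm with regret $\tilde O(\sqrt T+Tn^{-\beta-1/2})$ for both objectives and unknown transitions. It ranks only fresh rollouts and makes no assumption on how rewards are distributed over trajectories.
2. We prove a matching lower bound on a four-state MDP. The reward gap is hidden in the phases of fast oscillations of the noise density.
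3. For analytic noise, we show that polylogarithmic lists suffice and that the regret is always at least $Te^{-O(n^3)}$.

## 2 Related Work

### 2.1 Preference-based Feedback Reinforcement Learning

Pacchiano et al. (2021) and Chen et al. (2022) give regret bounds for trajectory preferences. Zhu et al. (2023) and Wang et al. (2023) treat rankings under the Plackett–Luce model, whose noise law is known.

Two recent works allow an unknown pairwise link. Zhang and Ying (2025) compare batch averages and prove convergence to stationary policies. Kallus (2025) obtains policy guarantees under a condition that observationally equivalent indices give the same policy. Such a condition fails for our three-outcome instances at every fixed list length.

Our feedback model is the random utility model (Thurstone, 1927; Yellott, 1977). Transformation models with unknown noise are classical when a covariate is continuous (Han, 1987; Horowitz, 1996). The idea of identifying a model through commuting maps between distributions appears in D'Haultfœuille and Février (2015). Our subject is the dependence on the length of the lists, for which we know of no earlier rate.

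### 2.2 Risk-aware Reinforcement Learning

Bastani et al. (2022) study static quantile objectives with numerical rewards. Du et al. (2023) study nested CVaR and show that its regret can be exponential in the horizon. Chen et al. (2023) and Zhao et al. (2024) add preference feedback with a known link. Ni and Lai (2026) consider CVaR under corrupted preferences.

## 3 Problem Set-up and Preliminary Analysis

### 3.1 PbRL MDP

The MDP has $S$ states, $A$ actions, a fixed initial state and an unknown kernel $\mathbf P^\star$. A trajectory is $\xi=(s_1,a_1,\dots,s_H)$. Let $\Pi$ be the set of deterministic history-dependent policies, and let $\mathbf P^\pi$ be the trajectory law of $\pi$ under a kernel $\mathbf P$.

A known embedding $\phi$ maps trajectories to $\mathbb R^d$. We call the functions $\langle\phi(\cdot),\mathbf w\rangle$ *linear*, and assume without loss of generality that they include the constants. The unknown reward $r^\star$ belongs to the set $\mathcal R$ of linear functions with values in $[0,1]$.

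**Ranking feedback.** In each round the learner chooses $m\le n$ policies and runs each once, where $n\ge2$. It sees the trajectories $\xi_1,\dots,\xi_m$ and the order of the hidden scores
$$Y_i=r^\star(\xi_i)+\epsilon_i .$$
All noise variables are independent with an unknown continuous distribution function $F^\star$. Lists of length one are allowed. For $n=2$ this is the pairwise model whose link is the distribution function of $\epsilon_1-\epsilon_2$. Gumbel noise gives the Bradley–Terry and Plackett–Luce models.

Fix $0<u_1<u_0<1/2$ and $L\ge1$, and let $\beta\in\{1,2,\dots,\infty\}$.

**Assumption 3.1.** $F^\star$ lies in the known class $\mathcal F_\beta$ of continuous distribution functions $F$ whose quantile function $Q$ satisfies:

1. $Q(u_0)-Q(u_1)\ge1$, $\;Q(1-u_0)-Q(u_0)\ge5$, and $Q(1-u_1)-Q(1-u_0)\ge1$.
2. On $[Q(u_1),Q(1-u_1)]$, $F$ is $C^{\beta+1}$, with $F'\ge1/L$ and $|F^{(j)}|\le L^jj!$ for $1\le j\le\beta+1$.

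Every positive $C^\beta$ density with finite $\beta$ qualifies for suitable $(u_0,u_1,L)$. Every positive analytic density qualifies with $\beta=\infty$, including the Gumbel, Gaussian, logistic and Cauchy densities. Nothing is assumed about the tails.

Below, $C$ and $c$ denote positive constants depending only on $(u_0,u_1,L)$.

### 3.2 Risk Measure

Let $G:[0,1]\to[0,1]$ be nondecreasing and $L_G$-Lipschitz, with $G(0)=0$ and $G(1)=1$. Define $\Phi(X)=\int_0^1F_X^\dagger\,dG$, where $F_X^\dagger$ is the quantile function of $X$. CVaR at level $\alpha$ has $L_G=1/\alpha$.

**Static objective.** $V^\pi(r,\mathbf P)=\Phi(r(\xi))$ with $\xi\sim\mathbf P^\pi$. Set $\Lambda_G=L_G$.

**Nested objective.** The value of a complete trajectory is $r(\xi)$. The value of a shorter history is $\Phi$ applied to the value of its one-step extension under $\pi$ and $\mathbf P$. Then $V^\pi(r,\mathbf P)$ is the value of $s_1$. Set $\Lambda_G=2HL_G^{H/2}$.

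Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and $\mathrm{hel}(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$.

**Lemma 3.2.** For both objectives:

- (a) $V^\pi(\lambda r+\kappa,\mathbf P)=\lambda V^\pi(r,\mathbf P)+\kappa$ for $\lambda>0$ and $\kappa\in\mathbb R$.
- (b) $|V^\pi(r,\mathbf P)-V^\pi(r',\mathbf P)|\le\Lambda_G\|r-r'\|_{\mathbf P^\pi}$.
- (c) $|V^\pi(r,\mathbf P)-V^\pi(r,\bar{\mathbf P})|\le\Lambda_G\,\mathrm{hel}(\mathbf P^\pi,\bar{\mathbf P}^\pi)$ for $r\in\mathcal R$.

The proof is in Appendix B.1. Rescaling rewards and noise together does not change the feedback, so part (a) is what makes the problem well posed.

### 3.3 Objective

Let $\pi_1,\dots,\pi_T$ be the policies of the first $T\ge2$ rollouts. As in Zhao et al. (2024), every executed policy is charged:
$$\operatorname{Regret}(T)=\sum_{t=1}^T\Big(\max_{\pi\in\Pi}V^\pi(r^\star,\mathbf P^\star)-V^{\pi_t}(r^\star,\mathbf P^\star)\Big).$$

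## 4 Risk-Aware Ranking-based RL Algorithm

### 4.1 Algorithm

Fix a finite $\beta$ and put $\iota=\log(100SAHT)$. Let $m_\beta=(C\beta)^{c_0}$, where $c_0$ is a sufficiently large absolute constant, and define
$$\mathrm{bias}(m)=(m_\beta/m)^{\beta+1/2}.$$

**The reward estimator.** The input is $N$ i.i.d. trajectories from a law $\mu$, ranked in lists of length $m\ge2$. Let $R_i$ count the items ranked below $\xi_i$ in its list. Write $\mathbb E_N$ and $\|\cdot\|_N$ for the empirical mean and norm.

A *candidate* is a triple $\theta=(r,F,\rho)$ with $r\in\mathcal R$, $F\in\mathcal F_\beta$ and $\rho$ a law on $[0,1]$. For $0\le j\le m-2$, let $B_j$ be the $\mathrm{Beta}(j+1,m-1-j)$ density. Set
$$M(t)=\int F(t-x)\rho(dx),\qquad p_\theta(u|x)=\Pr_{\epsilon\sim F}\big(M(x+\epsilon)\le u\big),\qquad q_j^\theta(x)=\int_0^1p_\theta(u|x)B_j(u)\,du.$$

The true candidate $\theta^\star$ consists of $r^\star$, $F^\star$ and the law of $r^\star(\xi)$ under $\mu$. For it, the variables $U_i=M(Y_i)$ are i.i.d. uniform. The $(j+1)$-th smallest of $m-1$ uniforms has density $B_j$, so
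$$\Pr(R_i\le j\mid\xi_i)=q_j^{\theta^\star}(r^\star(\xi_i)).$$

Let $\gamma=C\sqrt{d\iota/N}$. A linear $f$ is *admissible* if $\|f\|_N\le1$ and $\|f\|_\infty\le1/\gamma$. A *test* is a function $\psi=f\cdot\zeta(r_1,r_2)$, where $f$ is admissible, $r_1,r_2\in\mathcal R$, and $\zeta:[0,1]^2\to[-1,1]$ is 1-Lipschitz.

Call $j$ *central* if $(j+1)/m\in J_2:=[u_0+\frac1{2L},1-u_0-\frac1{2L}]$. Define
$$\Delta(\theta)=\sup_{\psi,\ j\text{ central}}\Big|\frac1N\sum_i\psi(\xi_i)\big(\mathbf 1\{R_i\le j\}-q_j^\theta(r(\xi_i))\big)\Big|,\tag{1}$$
with $\Delta=0$ if no index is central. The estimate $\hat r$ is the reward of a candidate $\hat\theta$ that minimizes $\Delta$ to within $1/N$.

> **Algorithm 1.** Set $\Pi_1=\Pi$. In epoch $\ell=1,2,\dots$, let $N=2^\ell$ and let $m$ be the largest power of two not exceeding $\min\{n,N\}$. Run the following steps $\lceil20\iota\rceil$ times, each time with fresh data.
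>
> 1. *Estimate transitions.* For $t=1,\dots,N$, let $N_t(s,a)$ and $\hat{\mathbf P}_t$ be the counts and empirical kernel of the first $t-1$ rollouts, with $\hat{\mathbf P}_t$ uniform at unvisited pairs. Put
> $$b_t(\xi)=\min\Big\{1,\ \sum_{h<H}\frac{12S\iota}{\max\{1,N_t(s_h,a_h)\}}\Big\}.$$
> Run a policy attaining $z_t=\max_{\pi\in\Pi_\ell}\mathbb E_{\hat{\mathbf P}_t^\pi}b_t$. At the end, let $\hat{\mathbf P}$ be the $\hat{\mathbf P}_t$ with the smallest $z_t$.
> 2. *Design.* Choose a mixture over $\Pi_\ell$ maximizing $\log\det\mathbb E[\phi\phi^\top]$ under $\hat{\mathbf P}$, on the span of the features reachable by $\Pi_\ell$.
> 3. *Rank.* Draw $N$ rollouts from this mixture in lists of length $m$, and compute $\hat r$.
> 4. *Vote.* Approve each $\pi\in\Pi_\ell$ whose value $V^\pi(\hat r,\hat{\mathbf P})$ is within $2\varepsilon_N$ of the maximum over $\Pi_\ell$, where
> $$\varepsilon_N=C\Lambda_G\sqrt d\,\Big(\beta\iota^{3/2}\sqrt{(d+S^2AH)/N}+\mathrm{bias}(m)\Big).$$
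>
> Let $\Pi_{\ell+1}$ consist of the policies approved in more than half of the runs. If there are none, keep $\Pi_\ell$.

The outer loop is standard phased elimination with an optimal design (Kiefer and Wolfowitz, 1960). Different runs may recover the reward on different scales, so we combine their votes.

### 4.2 Analysis

**Theorem 4.1 (Regret upper bound).** For finite $\beta$, every $n\ge2$ and both objectives, Algorithm 1 satisfies
$$\mathbb E\operatorname{Regret}(T)\le C\Lambda_G\Big(\beta\iota^2\sqrt{d(d+S^2AH)T}+\sqrt d\,T\Big(\frac{Cm_\beta}{n}\Big)^{\beta+1/2}+\sqrt d\,\iota\, m_\beta\Big).$$

The proof is in Appendix B. For the static objective, the first term is no larger, up to logarithms, than the known-link bound $\tilde O(L_G(S^2AH^{3/2}+d)\sqrt T)$ of Zhao et al. (2024). For the nested objective, no minimum visitation probability appears.

The exponent comes from a second-order effect. The reward error is an integral of a $C^{\beta+1}$ discrepancy against a $C^\beta$ weight. Rankings resolve frequencies up to $\sqrt n$, and the remaining frequencies contribute $(\sqrt n)^{-(2\beta+1)}$.

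**Theorem 4.2 (Regret lower bound).** Let $L\ge L_0(u_0,u_1)$ and let $\beta$ be finite. For every $G$, both objectives, and all $n,T\ge2$, every algorithm has an instance with $S=4$, $A=H=2$, $d=3$ and known transitions on which
$$\mathbb E\operatorname{Regret}(T)\ge c_\beta\Big(\sqrt T+\frac{T\,n^{-\beta-1/2}}{(\log T)^{4\beta+2}}\Big).$$
Here $c_\beta>0$ depends only on $(\beta,u_0,u_1)$.

Together, the two theorems determine the minimax dependence on $T$ and $n$ up to logarithms. For example, a continuously differentiable density calls for lists of length about $T^{1/3}$.

**Theorem 4.3 (Analytic noise).** Let the noise class be $\mathcal F_\infty$.

- (a) If $n\ge(C\log T)^{c_0}$, Algorithm 1 run with $\beta=\lceil\log T\rceil$ has expected regret $\tilde O(\Lambda_G\sqrt{d(d+S^2AH)T})$.
- (b) Let $L\ge L_0(u_0,u_1)$. For every $G$ and $n$, there are two instances of the size in Theorem 4.2 whose feedback laws are *identical*. For every $T$, every algorithm has expected regret at least $Te^{-Cn^3}$ on one of them.

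Part (a) follows by substitution in Theorem 4.1, since $\mathcal F_\infty\subset\mathcal F_\beta$. Part (b) shows that $\tilde O(\sqrt T)$ regret requires $n\ge c(\log T)^{1/3}$ for large $T$. It also shows that every fixed $n$ forces linear regret, in each class $\mathcal F_\beta$. The lower bounds are proved in Appendix C.

## 5 Conclusion

Longer rankings can replace a known link function in risk-aware PbRL, and the smoothness of the noise determines how long they must be.

Five limitations remain. (1) The algorithm is not computationally efficient and needs the parameters of the noise class. (2) We do not claim optimal dependence on $d,S,A,H$ or $G$. (3) The noise must be independent with one common law. (4) For analytic noise, the exact power of $\log T$ is open. (5) Theorem 4.3(b) uses the freedom that the class leaves in the tails, whereas the densities in Theorem 4.2 are smooth throughout the interior of their support.

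## A Notation

A function is *$k$-tame* if its derivatives of each order $j\le k$ are bounded by $C^{j+1}(j!)^2$. Fact D.1 gives the closure properties. Put $J=(u_0,1-u_0)$ and $J_1=[u_0+\frac1L,1-u_0-\frac1L]$, so that $J_1\subset J_2\subset J$.

For any candidate, $F(t-1)\le M(t)\le F(t)$. Hence $M$ has an inverse $\Theta$ on $J$, with $Q\le\Theta\le Q+1$. Assumption 3.1 then gives the following.

- $\Theta$ is $(\beta+1)$-tame, $1/L\le\Theta'\le L$, and $\Theta(J)$ has length at least 4.
- For $u\in J$ and $x\in[0,1]$, we have $\Theta(u)-x\in[Q(u_1),Q(1-u_1)]$ and
$$p_\theta(u|x)=F(\Theta(u)-x)\in[u_1,1-u_1].\tag{2}$$

We also use the elementary bound
$$\big|\|f\|_\mu-\|f\|_{\mu'}\big|\le\|f\|_\infty\,\mathrm{hel}(\mu,\mu').\tag{3}$$

## B Regret Upper Bound for Algorithm 1

### B.1 Proof of Lemma 3.2

Part (a) holds for $\Phi$ and hence for its iterates.

The quantile coupling minimizes squared distance. By Jensen's inequality, any coupling of $X$ and $X'$ therefore satisfies
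$$|\Phi(X)-\Phi(X')|^2\le\int|F_X^\dagger-F_{X'}^\dagger|^2\,dG\le L_G\,\mathbb E|X-X'|^2.$$
Applying this once, or $H-1$ times, gives (b).

For $[0,1]$-valued variables, $|\Phi(X)-\Phi(X')|\le L_G\mathrm{TV}\le L_G\mathrm{hel}$. This is (c) for the static objective.

For the nested objective, replace the kernel one step at a time, keeping $\mathbf P$ at all earlier steps. The replacement at step $h\le H-1$ changes the value by at most
$$L_G^{(h+1)/2}\Big(\mathbb E_{\mathbf P^\pi}\,\mathrm{hel}^2\big(\mathbf P(s_h,a_h),\bar{\mathbf P}(s_h,a_h)\big)\Big)^{1/2}\le2L_G^{H/2}\,\mathrm{hel}(\mathbf P^\pi,\bar{\mathbf P}^\pi).$$
The inequality uses the triangle inequality to pass from conditional laws to joint and marginal laws. Summing over $h$ proves (c). ∎

### B.2 Reward Estimation Error

**Lemma B.1 (Concentration).** With probability at least $0.9$, $\Delta(\theta^\star)\le C\iota^{3/2}\sqrt{d/N}$ and
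$$\big|\|f\|_N-\|f\|_\mu\big|\le\gamma\|f\|_\infty\quad\text{for all linear }f.\tag{4}$$

*Proof.* Apply Bernstein's inequality on a $1/N$-net of the sup-norm unit ball. This gives (4) with failure probability at most $1/(100N^2)$.

Call a list *regular* if its order statistics satisfy $|U_{(j+1)}-(j+1)/m|\le C\sqrt{\iota/m}$ for all $j$. By the Dvoretzky–Kiefer–Wolfowitz inequality, all lists are regular, with the same failure probability.

Let $\mathcal T$ be the deterministic class defined like the tests, but with $\|f\|_\mu\le2$ in place of $\|f\|_N\le1$. Under (4), $\mathcal T$ contains all tests, and its linear factors satisfy $\|f\|_N\le3$.

Let $Z_k(\psi,j)$ be the contribution of list $k$ to the sum in (1) at $\theta^\star$. These variables are centered and independent across lists. By symmetrization, it suffices to bound $\mathbb E\sup_{\psi\in\mathcal T,j}|\sum_k\sigma_kZ_k|$, where the $\sigma_k$ are random signs. The two failure events contribute $O(1)$, because the supremum is at most $N/\gamma$.

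Write $p_i(u)=p_{\theta^\star}(u|r^\star(\xi_i))$. For $u\in J_2$ and every $v\in[0,1]$, (2) gives $|p_i(v)-p_i(u)|\le C|v-u|$. The density $B_j$ has mean $(j+1)/m$ and variance at most $1/m$. Also $R_i\le j$ exactly when $U_i\le U_{(j+1)}$. So, for a regular list, a central $j$ and any function $\psi$,
$$|Z_k|\le\sup_u\Big|\sum_{i\in k}\psi(\xi_i)\big(\mathbf 1\{U_i\le u\}-p_i(u)\big)\Big|+C\sqrt{\iota/m}\sum_{i\in k}|\psi(\xi_i)|.$$

Condition on the trajectories. The $U_i$ are then independent with distribution functions $p_i$. By symmetrization and Lévy's maximal inequality, the first term is sub-Gaussian with scale $C(\sum_{i\in k}\psi(\xi_i)^2)^{1/2}$. By Cauchy–Schwarz, the second is at most $\sqrt\iota$ times this scale. Therefore the process
$$\psi\mapsto\sum_k\sigma_kZ_k(\psi,j)\,\mathbf 1\{k\text{ regular}\},$$
which is linear in $\psi$, is conditionally sub-Gaussian for the metric $C\sqrt{\iota N}\,\|\cdot\|_N$.

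Covering $\zeta$, $r_1$, $r_2$ and $f$ separately bounds the $\varepsilon$-entropy of $\mathcal T$ by $C(\varepsilon^{-2}+d\log(C/\varepsilon))$. Chain down to scale $1/N$, where increments are at most 1, and take the maximum over $j$ (Fact D.3). The expected supremum is at most
$$C\sqrt{\iota N}\big(\log N+\sqrt d+\sqrt{\log m}\big).$$
Markov's inequality finishes the proof. ∎

**Lemma B.2 (Removing the blur).** Let $w(u;y)$ be $\beta$-tame on $[0,1]\times[0,1]^2$ and vanish for $u\notin J_1$. There are functions $c_j(y)$, with sup norm and Lipschitz constant at most $C\beta/m$, such that
$$\Big|\int_0^1w\,\delta\,du-\sum_{j\text{ central}}c_j(y)\int_0^1\delta B_j\,du\Big|\le\mathrm{bias}(m)$$
for every $y$ and every $\delta:[0,1]\to[-1,1]$ that is $(\beta+1)$-tame on $J$.

*Proof.* Let $\mathcal D$ and $\mathcal A$ be the operators of Fact D.2, acting on $u$. Put $\tilde w=\sum_{i=0}^\beta(I-\mathcal D)^iw$ and $c_j=\frac1{m-1}\int\tilde wB_j$. Since $w=\mathcal D\tilde w+(I-\mathcal D)^{\beta+1}w$,
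$$\int w\delta=\sum_{j=0}^{m-2}c_j\int\delta B_j+\big\langle(I-\mathcal D)^{\beta+1}w,\delta\big\rangle.$$

*Size of the coefficients.* If $\beta\le2$, use that $\mathcal D$ is a sup-norm contraction. If $\beta\ge3$, the Legendre expansion and Cauchy–Schwarz give, for every $i$ and every $g\in C^2$,
$$\|(I-\mathcal D)^ig\|_\infty\le\sum_l\sqrt{2l+1}\,|\hat g_l|\le C\|(I+\mathcal A)g\|_2.$$
In either case, apply the bound to $w$ and its first $y$-derivatives.

*Non-central terms.* Choose a tame cutoff $\chi_1:[0,1]\to[0,1]$ that equals 1 on $J_2$ and has compact support in $J$. One step of the Markov kernel $\mathcal D$ moves more than $x$ with probability at most $Ce^{-cmx^2}$. The same bound holds for the deviation of a draw from $B_j$ about its mean.

Expand the powers of $I-\mathcal D$. To reach $J_1$ from outside $J_2$, some step must move at least $c/\beta$. Hence the non-central terms, together with $\langle(I-\mathcal D)^{\beta+1}w,(1-\chi_1)\delta\rangle$, contribute at most
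$$C\beta\,2^\beta e^{-cm/\beta^2}\le\tfrac12\mathrm{bias}(m).$$

*Main remainder.* Let $g=\chi_1\delta$. By Fact D.2 and Cauchy–Schwarz,
$$|\langle(I-\mathcal D)^{\beta+1}w,g\rangle|\le\sum_l\Big(\frac{l(l+1)}m\Big)^{\beta+1/2}|\hat w_l\hat g_l|\le\frac{\|\mathcal A^{\beta/2}w\|_2\,\|\mathcal A^{(\beta+1)/2}g\|_2}{m^{\beta+1/2}}.$$
Both functions have compact support in $(0,1)$. Expand the integer powers of $\mathcal A$, and use $\|\mathcal A^{1/2}f\|_2^2=\int u(1-u)f'^2$ for a half power. Tameness then bounds the numerator by $\frac12m_\beta^{\beta+1/2}$. ∎

**Lemma B.3 (Recovery up to an affine map).** On the event of Lemma B.1, there are $\lambda\in[L^{-2},L^2]$ and $\kappa\in\mathbb R$ such that $\|\hat r-\lambda r^\star-\kappa\|_\infty\le C$ and
$$\|\hat r-\lambda r^\star-\kappa\|_\mu\le C\big(\beta\iota^{3/2}\sqrt{d/N}+\mathrm{bias}(m)\big).$$

*Proof.* Write $x=r^\star(\xi)$ and $\hat x=\hat r(\xi)$. Unmarked $F,M,\Theta,p$ refer to $\theta^\star$, and hatted symbols refer to $\hat\theta$. Put $\delta(u)=p(u|x)-\hat p(u|\hat x)$. For every test $\psi$ and central $j$,
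$$\Big|\mathbb E_N\Big[\psi\int\delta B_j\Big]\Big|\le\Delta(\theta^\star)+\Delta(\hat\theta)\le C\iota^{3/2}\sqrt{d/N}.\tag{5}$$

*Step 1: an approximate functional equation.* Let $\Psi=\hat Q\circ F$, whose slope lies in $[L^{-2},L^2]$. For $u\in J$ and $t=\Theta(u)$, (2) gives
$$\Psi(t-x)-\hat\Theta(M(t))+\hat x=\delta(u)K(u),\qquad K=\int_0^1\hat Q'\big(\tau p+(1-\tau)\hat p\big)\,d\tau.\tag{6}$$

Choose $t_0$ so that $(t_0-\frac52,t_0+\frac32)\subset\Theta(J)$. Let $\chi$ be a tame probability density supported in $[-\frac12,\frac12]$, and put $\bar\Psi(t)=\int\chi(v)\Psi(t+v)\,dv$.

For $t\in[t_0-1,t_0]$, average (6) against $\chi(\cdot-t)$. The right side becomes $\int w\delta\,du$, where
$$w(u;x,\hat x)=\chi(\Theta(u)-t)\,\Theta'(u)\,K(u).$$
This weight is $\beta$-tame and vanishes outside $J_1$.

Multiply by an admissible $f$ with $\mathbb E_Nf=0$, and take empirical means. The term involving $\hat\Theta$ does not depend on $\xi$, so it drops out. Apply Lemma B.2, and then (5) to the tests $f\cdot m\,c_j(x,\hat x)/(C\beta)$. We obtain
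$$\big|\mathbb E_N[f\,\bar\Psi(t-x)]+\mathbb E_N[f\hat x]\big|\le\eta\qquad(t_0-1\le t\le t_0),\tag{7}$$
where $\eta:=C\beta\iota^{3/2}\sqrt{d/N}+\mathrm{bias}(m)\ge\gamma$.

*Step 2: solving it.* Let $\sigma$ and $\hat\sigma$ be the empirical standard deviations of $x$ and $\hat x$.

Suppose first that $\sigma<\eta$. If $\hat\sigma\ge\eta$, then $(\hat x-\mathbb E_N\hat x)/\hat\sigma$ is admissible, and (7) gives $\hat\sigma\le\eta+L^2\sigma$. In either case $\hat\sigma\le C\eta$, so $\lambda=1$ gives empirical error at most $C\eta$.

Now suppose that $\sigma\ge\eta$. Then $f_0=(x-\mathbb E_Nx)/\sigma$ is admissible. Set
$$\lambda_1=\mathbb E_N[f_0\hat x]/\sigma,\qquad\lambda=-\mathbb E_N[f_0\bar\Psi(t_0-x)]/\sigma.$$
The slope bounds on $\bar\Psi$ give $\lambda\in[L^{-2},L^2]$, and (7) gives $|\lambda-\lambda_1|\sigma\le\eta$.

Let $e=\hat x-\mathbb E_N\hat x-\lambda_1(x-\mathbb E_Nx)$ be the least-squares residual, and let $z=\|e\|_N$. Then $\|e\|_\infty\le L^2+2$. We claim that $z\le(L^2+2)\eta$.

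If not, $f_1=e/z$ is admissible, with $\mathbb E_Nf_1=\mathbb E_N[f_1x]=0$ and $\mathbb E_N[f_1\hat x]=z$. Let $\Omega$ be an antiderivative of $\bar\Psi$, and define
$$k_i(y)=\mathbb E_N[f_i\,\Omega(t_0-y-x)],\qquad y\in[0,1],\quad i=0,1.$$
By (7), $k_1'\ge z-\eta$ and $|k_0'-\lambda_1\sigma|\le\eta$. The expression $\Omega(t_0-y-x)$ is symmetric in $x$ and $y$, so
$$\mathbb E_N[f_0\,k_1(x)]=\mathbb E_N[f_1\,k_0(x)].$$

The left side is $\mathrm{Cov}_N(x,k_1(x))/\sigma$, which is at least $(z-\eta)\sigma$. The right side equals $\mathbb E_N[f_1(k_0(x)-\lambda_1\sigma x)]$. This is at most $\eta\sigma$, because $k_0(y)-\lambda_1\sigma y$ is $\eta$-Lipschitz. Hence $z\le2\eta$, a contradiction.

Replacing $\lambda_1$ by $\lambda$ costs at most a further $\eta$. In both cases take $\kappa=\mathbb E_N(\hat x-\lambda x)$, and pass from $\|\cdot\|_N$ to $\|\cdot\|_\mu$ using (4). ∎

### B.3 Transition Estimation Error

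**Lemma B.4.** With probability at least $0.95$, step 1 of Algorithm 1 returns a kernel with
$$\max_{\pi\in\Pi_\ell}\mathrm{hel}(\hat{\mathbf P}^\pi,\mathbf P^{\star\pi})\le C\iota\sqrt{S^2AH/N}.$$

*Proof.* For the empirical law of $k$ samples on $S$ points, the method of types gives $\Pr(\mathrm{KL}>x)\le(k+1)^Se^{-kx}$. So, with probability at least $0.99$, for all $t$ and all visited pairs,
$$\mathrm{KL}\big(\hat{\mathbf P}_t(s,a)\,\|\,\mathbf P^\star(s,a)\big)\le3S\iota/N_t(s,a).$$

Fix $t$ and $\pi$, and let $z=\mathbb E_{\hat{\mathbf P}_t^\pi}b_t$. Define a trajectory law $\mathbf P^\circ$ as follows. It uses $\hat{\mathbf P}_t$ while the running sum in $b_t$, including the current pair, is below 1. Afterwards it uses $\mathbf P^\star$.

Then $b_t$ has the same law under $\mathbf P^\circ$ and $\hat{\mathbf P}_t^\pi$. Moreover, $\mathrm{TV}(\hat{\mathbf P}_t^\pi,\mathbf P^\circ)\le z$, and the chain rule gives $\mathrm{KL}(\mathbf P^\circ\|\mathbf P^{\star\pi})\le z/4$. Since $\mathrm{hel}^2\le\min\{2\mathrm{TV},\mathrm{KL}\}$,
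$$\mathrm{hel}(\hat{\mathbf P}_t^\pi,\mathbf P^{\star\pi})\le2\sqrt z.$$
Applying (3) to $\sqrt{b_t}$ under $\mathbf P^\circ$ and $\mathbf P^{\star\pi}$ also gives $z\le4\,\mathbb E_{\mathbf P^{\star\pi}}b_t$.

The $k$-th rollout that visits a pair begins with a count of at least $k-1$, and visits the pair at most $H$ times. Hence $\sum_tb_t(\xi_t)\le CS^2AH\iota^2$ surely. By Markov's inequality, the sum of the conditional means obeys the same bound, with a larger constant, with probability at least $0.98$. Thus $\min_tz_t\le CS^2AH\iota^2/N$. ∎

### B.4 Proof of Theorem 4.1

Call a run *good* if the events of Lemmas B.1 and B.4 both hold. This has probability at least $0.85$.

Let $\hat\mu$ and $\mu$ be the trajectory laws of the design mixture under $\hat{\mathbf P}$ and $\mathbf P^\star$. By convexity, $\mathrm{hel}(\hat\mu,\mu)$ obeys the bound in Lemma B.4.

Let $\Sigma_\pi$ and $\Sigma$ be the feature second moments of $\pi$ and of the mixture under $\hat{\mathbf P}$. First-order optimality of the design gives $\operatorname{tr}(\Sigma^{-1}\Sigma_\pi)\le d$. Therefore $\|f\|_{\hat{\mathbf P}^\pi}\le\sqrt d\,\|f\|_{\hat\mu}$ for every linear $f$ and every $\pi\in\Pi_\ell$.

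Apply this to $f=\hat r-\lambda r^\star-\kappa$, and use (3) together with Lemmas 3.2, B.3 and B.4. In a good run,
$$|V^\pi(\hat r,\hat{\mathbf P})-\lambda V^\pi(r^\star,\mathbf P^\star)-\kappa|\le\varepsilon_N\qquad\text{for all }\pi\in\Pi_\ell.$$
So if $\Pi_\ell$ contains a fixed optimal policy, a good run approves that policy. It also approves only policies whose gap is at most $4L^2\varepsilon_N$.

By Hoeffding's inequality, with probability at least $1-1/T$, more than half of the runs are good in every completed epoch. On this event the optimal policy always survives. Every other survivor was approved by some good run, and so has gap at most $\min\{1,4L^2\varepsilon_N\}$ in the next epoch.

Epoch $\ell$ uses $O(\iota2^\ell)$ rollouts. Summing the $N^{-1/2}$ parts of the gaps gives the first term of the theorem. Estimates with $N\ge n$ use $m>n/2$, and their bias gives the second term. Estimates with $N<n$ use $m=N$, and their bias contributes at most
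$$C\Lambda_G\sqrt d\,\iota\sum_\ell2^\ell\min\{1,(m_\beta/2^\ell)^{3/2}\}\le C\Lambda_G\sqrt d\,\iota\,m_\beta.$$
This is the third term. ∎

## C Lower Bound of the Regret

All instances use the following MDP. From the initial state, the *safe* action leads to outcome 2. The *risky* action leads to outcome 1 with probability $p$, and otherwise to outcome 3. The features indicate the outcome, which we call the *type* of the trajectory.

The rewards are $0=r_1<r_2<r_3$. Since $H=2$, the two objectives coincide. The safe action has value $r_2$ and the risky action has value $(1-G(p))r_3$. By continuity of $G$, we may give $1-G(p)$ any value in $(0,1)$.

We use the following two-point bound. Suppose two instances have opposite optimal actions, each with gap at least $g$, and their transcripts are within total variation $1/2$. Counting safe actions shows that their expected regrets sum to at least $gT/2$. So one of them is at least $gT/4$.

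### C.1 Proof of Theorem 4.2

**The term $\sqrt T$.** Use Gaussian noise with variance at least 1, large enough to satisfy Assumption 3.1. Take $1-G(p)=1/2$ and rewards $(0,\frac12\pm\frac1{4\sqrt T},1)$. Even if the scores are revealed, the transcripts have KL divergence at most $1/8$. The two-point bound gives $c\sqrt T$.

**Hard-to-learn case 1.** We build two instances whose rewards are $(0,1,80\mp\varepsilon)$, and divide rewards and noise by 81 at the end. Take $1-G(p)=1/80$. The optimal actions are then opposite, with gap $\varepsilon/80$ before scaling.

Let $\nu\in2\pi\mathbb N$ be a frequency chosen later. Let $a=c'_\beta\nu^{-\beta}$, with $c'_\beta>0$ small.

*Step 1: three oscillations compose to a translation.* For $|\mathsf c|<1$, let $\mathfrak m_{\mathsf c}(z)=(z+\mathsf c)/(1+\bar{\mathsf c}z)$ act on the unit circle. If $\mathsf c=|\mathsf c|e^{-i\varphi}$, this map lifts to
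$$\omega\mapsto\omega+g(\omega+\varphi),\qquad g(\omega)=-2\arg(1+|\mathsf c|e^{i\omega}).$$
Take
$$\mathsf c_1=a,\qquad\mathsf c_2=\pm ia,\qquad\mathsf c_3=-\frac{a\pm ia}{1\mp ia^2}.$$
Direct multiplication gives
$$\mathfrak m_{\mathsf c_3}\mathfrak m_{\mathsf c_2}\mathfrak m_{\mathsf c_1}(z)=\frac{1\pm ia^2}{1\mp ia^2}\,z.$$
This is the Thomas–Wigner rotation of special relativity.

The moduli $|\mathsf c_j|\le2a$ do not depend on the sign. Thus the corresponding functions $g_j$ are the same for both signs, and only the phases $\varphi_j$ differ.

The maps $O_j(y)=y+g_j(\nu y+\varphi_j)/\nu$ commute with the unit translation $\tau$. They satisfy
$$O_3O_2O_1(y)=y\pm\varepsilon,\qquad\varepsilon:=\frac{2\arctan(a^2)}\nu.$$

*Step 2: the noise laws.* Let $\chi$ be a tame step function, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define
$$W_j(y)=y+\chi(y-20j)\,g_j(\nu y+\varphi_j)/\nu,\qquad j=1,2,3.$$
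For small $a$, these are increasing diffeomorphisms that move points by less than $1/100$. The composition $W_3W_2W_1$ is the identity for $y\le20$ and equals $y\pm\varepsilon$ for $y\ge62$.

Put $D=80\mp\varepsilon$. Define $W=W_3W_2W_1$ on $[0,D]$, and extend it by $W(y+D)=W(y)+80$. The extension is smooth.

Let $Z$ be uniform on $[0,80\mathsf J]$, where $\mathsf J=\mathsf J(u_0,u_1)$ is a large integer. Take $W^{-1}(Z)$ as the noise.

The derivatives of $W-\mathrm{id}$ of orders $1,\dots,\beta+1$ are $O_\beta(a\nu^\beta)$, so they are as small as we wish. After scaling, the noise has distribution function $W(81t)/(80\mathsf J)$ on its support. Its density lies in $[1/(2\mathsf J),2/\mathsf J]$, and its derivatives of orders $2,\dots,\beta+1$ are at most 1. Thus both noise laws lie in $\mathcal F_\beta$ when $L\ge2\mathsf J$.

*Step 3: only phases differ.* Applying $W$ to all scores preserves their order. The three types then have scores
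$$Z,\qquad W\tau W^{-1}(Z),\qquad Z+80.$$
The first and third laws do not depend on the sign.

Near $20j$, the earlier maps $W_i$ equal $O_i$ and commute with $\tau$, while the later ones are the identity. Hence $W\tau W^{-1}=W_j\tau W_j^{-1}$ there. Away from the three transitions, $W\tau W^{-1}=\tau$. This pattern repeats with period 80.

It follows that type 2 has density $1/(80\mathsf J)$ on $[1,80\mathsf J+1]$, except in $3\mathsf J$ *blocks* $80k+20j+[0,3]$. In the local coordinate $v$ of a block, the density is
$$\Gamma_j(v,\nu v+\varphi_j)/(80\mathsf J).$$

To describe $\Gamma_j$, let $z(v,\omega)$ solve $z=\chi(v-z/\nu)\,g_j(\omega-z)$. Put $E(v,\omega)=1+\chi(v)g_j'(\omega)+\chi'(v)g_j(\omega)/\nu$. Differentiating $W_j\tau^{-1}W_j^{-1}$ gives
$$\Gamma_j(v,\omega)=\frac{E(v-z/\nu-1,\ \omega-z)}{E(v-z/\nu,\ \omega-z)}.$$

This function does not depend on the sign. It is $2\pi$-periodic in $\omega$, lies in $[\frac12,2]$, and equals 1 for $v\notin[0,3]$. By Fact D.1 it is $\infty$-tame, uniformly in $\nu$ and in small $a$.

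Finally, $\int_0^3\Gamma_j(v,\nu v+\varphi)\,dv=3$ for every $\varphi$. So any assignment of phases to blocks defines a probability density.

*Step 4: rankings barely depend on a phase.* Fix the types in a list of length $m\le n$, and fix the phases of all blocks but one. For any event determined by the ranking, let $\mathsf u(\varphi)$ be its probability as a function of the remaining phase. We claim that, for every $k\ge1$,
$$\max\mathsf u-\min\mathsf u\le\big(Ck^2\sqrt n/\nu\big)^k.\tag{8}$$

Work in the local coordinate of the block. For $|\sigma|<1/2$, perturb the score densities in three ways:

- replace $\Gamma(v,\nu v+\varphi)$ by $\Gamma(v-\sigma,\nu v+\varphi)$;
- multiply every density by $1-\sigma$ on $[-3,-2]$;
- multiply every density by $1+\sigma$ on $[5,6]$.

Consider the increasing map with derivative $1-\sigma\mathbf 1_{[-3,-2]}+\sigma\mathbf 1_{[5,6]}$ that is the identity outside $[-3,6]$. It equals $v-\sigma$ on $[-2,5]$. It carries the perturbed densities to the unperturbed densities with phase $\varphi+\nu\sigma$. Since it preserves rankings, the perturbed probability of the event is exactly $\mathsf u(\varphi+\nu\sigma)$.

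Let $\ell_i^\sigma$ be the likelihood ratio of item $i$ against $\sigma=0$. Its Taylor coefficient of order $q\ge1$ at $\sigma=0$ has mean zero. By tameness, that coefficient is bounded by $C^qq!$.

Write the coefficient of $\sigma^k$ in $\prod_i\ell_i^\sigma$ as $\sum_IX_I$, where $I$ is the set of factors contributing a positive order. There are at most $n^k$ such sets. Each $X_I$ has at most $2^k$ terms, so $|X_I|\le(2C)^kk!$. Distinct $X_I$ are orthogonal, by independence and the mean-zero property. Cauchy–Schwarz now gives
$$\nu^k|\mathsf u^{(k)}(\varphi)|\le(k!)^2(2C)^kn^{k/2}.$$
Because $\mathsf u$ is $2\pi$-periodic, each of its derivatives vanishes somewhere. Integrating $k$ times proves (8).

*Step 5: conclusion.* Take $k=\lceil\log(6\mathsf JT)\rceil$. Choose $\nu\in2\pi\mathbb N$ of order $k^2\sqrt n$, large enough that (8) is at most $e^{-k}$.

Change the phases one block at a time. For any list, the ranking laws of the two instances differ in total variation by at most $3\mathsf Je^{-k}\le1/(2T)$. There are at most $T$ rounds, and the transitions are the same. So the transcripts can be coupled to agree with probability at least $1/2$.

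After scaling, the gap is
$$\frac{\varepsilon}{80\cdot81}\ge c_\beta\,\nu^{-2\beta-1},\qquad\text{with}\quad\nu\le C\sqrt n\,(\log T)^2.$$
The two-point bound gives the second term of the theorem. The larger of the two lower bounds is at least their average. ∎

### C.2 Proof of Theorem 4.3(b)

**Hard-to-learn case 2.** We change a reward slightly and cancel the effect exactly by altering a tail of the noise.

Work in the algebra of polynomials in noncommuting $e_1,e_2,e_3$, truncated above degree $n$. Give it the $\ell^1$ norm of the coefficients, which is submultiplicative.

A continuous coordinatewise nondecreasing path $(\mathsf p_1,\mathsf p_2,\mathsf p_3)$ has the *signature*
$$\sum_{k=0}^n\ \sum_{i_1,\dots,i_k}\Big(\int_{t_1<\dots<t_k}d\mathsf p_{i_1}(t_1)\cdots d\mathsf p_{i_k}(t_k)\Big)e_{i_1}\cdots e_{i_k}.$$
We call such elements *monotone*. The *mass* of the path is the sum of its three increments. If the mass is $\delta$, the degree-$k$ part of the signature, and of its inverse, has norm $\delta^k/k!$.

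When $\mathsf p_i$ is the score distribution function of type $i$, the coefficients are exactly the probabilities of all rankings of length at most $n$. It therefore suffices to match two signatures.

**Lemma C.1.** Let $z$ be a product of monotone elements and their inverses, with no degree-one part. Fix $\delta_0\in(0,1)$. If $\|z-1\|\le e^{-C'n^3}$, where $C'$ depends only on $\delta_0$, then $zY=X$ for some monotone $X,Y$ of mass at most $\delta_0$.

*Proof.* We first realize each left-normed bracket of degree $k$ as the lowest-degree part of $X-Y$, with both masses at most $4^k$. The recursion adapts the semigroup identities of Neumann and Taylor (1963).

For $k=1$, take $X=\exp(e_i)$ and $Y=1$. Suppose $X-Y$ has lowest part $w$ in degree $k$. Let $y$ be the degree-one part of $Y$, and let $Z=\exp(e_i)$. The identity
$$XZY-YZX=(X-Y)ZY-YZ(X-Y)$$
shows that this difference vanishes through degree $k$ and equals $[w,y+e_i]$ in degree $k+1$. Likewise, $YX-XY$ begins with $-[w,y]$. Hence $(XZY)(YX)-(YZX)(XY)$ begins with $[w,e_i]$. A mass bound $\delta$ becomes $4\delta+1$, which proves the claim.

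By Fact D.4, a homogeneous Lie element $w$ of degree $k$ is a combination of at most $3^k$ such brackets, with coefficients at most $\|w\|$ in absolute value. Dilate the corresponding pairs of paths, exchange a pair when its coefficient is negative, and concatenate. This gives monotone $X,Y$ with $X-Y=w+{}$higher terms and with mass at most $12^k\|w\|^{1/k}$.

Set $z_2=z$. Suppose $z_k-1$ vanishes below degree $k$. Its degree-$k$ part $w$ is a Lie element, by Fact D.4. Take the pair $X_k,Y_k$ just constructed for $w$, and put $z_{k+1}=X_k^{-1}z_kY_k$. Then
$$z_{k+1}-1=X_k^{-1}\big((z_k-1)Y_k-(X_k-Y_k)\big)$$
vanishes through degree $k$. As long as the masses are at most 1,
$$\|z_{k+1}-1\|\le25\cdot12^{k^2}\|z_k-1\|.$$

By induction, $\|z_k-1\|\le e^{O(n^3)}\|z-1\|$ for all $k\le n$. For large $C'$, all masses are therefore at most $\delta_0/n$. Since $z_{n+1}=1$, we may take $X=X_2\cdots X_n$ and $Y=Y_2\cdots Y_n$. ∎

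Now take $1-G(p)=1/3$ and rewards $(r_1,r_2,r_3)=(0,\frac13\pm\varepsilon,1)$. Put $\delta_0=u_1/6$.

Let $\mathsf p$ be any monotone path on $[10,10.01]$ with all three increments equal to $\delta_0$. Define a noise law from it as follows:

- mass $1-3\delta_0$ is uniform on $[-\mathsf J,0]$;
- for each $i$, there is a cluster consisting of the measure $d\mathsf p_i$ shifted by $-r_i$.

The central quantile range lies inside the uniform part. So this law belongs to $\mathcal F_\infty$ for large $\mathsf J$ and $L\ge2\mathsf J$.

For type $j$, cluster $i$ produces scores in $[10,10.01]+r_j-r_i$. The three cases $i=j$ share one window, in which the score distribution functions trace $\mathsf p$. The other six windows have offsets near $\pm\frac13,\pm\frac23,\pm1$, and are disjoint for small $\varepsilon$. Only one coordinate moves in each of them, so each contributes a fixed factor $\exp(\delta_0e_j)$.

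The full signature is therefore $A_\pm\cdot\mathrm{Sig}(\mathsf p)\cdot B$, where $A_\pm$ and $B$ do not depend on $\mathsf p$, and $B$ does not depend on the sign. The elements $A_+$ and $A_-$ have the same degree-one part. They differ only through a shift of one uniform density by $2\varepsilon$, so $\|A_+-A_-\|\le C\varepsilon$.

Choose $\varepsilon=e^{-Cn^3}$ and apply Lemma C.1 to $z=A_-^{-1}A_+$. This gives $A_+Y=A_-X$. The paths of $X$ and $Y$ have equal increments, each at most $\delta_0$. Append a common segment to both so that all increments equal $\delta_0$.

Use the path of $Y$ in the instance $+$, and the path of $X$ in the instance $-$. The full signatures agree, so the feedback laws are identical. The optimal actions are opposite, with gap $\varepsilon$. The two-point bound gives regret at least $T\varepsilon/4$. ∎

## D Auxiliary Lemmas

We use the following published facts.

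**Fact D.1 (Gevrey calculus; see Komatsu, 1979).** Tameness is preserved by products, compositions, averaging over a parameter, and reciprocals of functions bounded away from zero. It is also preserved by inverse and implicit functions, when the relevant first derivative is bounded away from zero. Differentiation lowers the order by one. The new constants do not depend on the order, because the majorant estimate at order $j$ uses only derivatives up to order $j$. Cutoffs, bumps and steps that are $\infty$-tame exist.

**Fact D.2 (Bernstein–Durrmeyer operator; Derriennic, 1981).** The operator
$$\mathcal Dg=\frac1{m-1}\sum_{j=0}^{m-2}B_j\int_0^1gB_j$$
is a self-adjoint Markov operator on $[0,1]$. Its kernel draws $j\sim\mathrm{Bin}(m-2,u)$ and then a point with density $B_j$.

The normalized Legendre polynomial of degree $l$ has sup norm $\sqrt{2l+1}$. It is an eigenfunction of $\mathcal Ag=-(u(1-u)g')'$ with eigenvalue $l(l+1)$. It is also an eigenfunction of $\mathcal D$, with eigenvalue
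$$\lambda_l=\prod_{i<l}\frac{(m-2-i)_+}{m+i}.$$
In particular, $0\le1-\lambda_l\le\min\{1,l(l+1)/m\}$. We write $\hat g_l$ for the Legendre coefficients of $g$.

**Fact D.3 (Chaining; see van der Vaart and Wellner, 1996).** For a process with sub-Gaussian increments, the supremum is bounded by a constant times Dudley's entropy integral, with sub-Gaussian deviations on the scale of the diameter. Bounded 1-Lipschitz functions on $[0,1]^2$ have sup-norm $\varepsilon$-entropy $O(\varepsilon^{-2})$.

**Fact D.4 (Chen, 1957; Reutenauer, 1993).** Signatures multiply under concatenation and lie in the group of exponentials of Lie polynomials. Every homogeneous Lie polynomial $w=\sum w_{i_1\dots i_k}e_{i_1}\cdots e_{i_k}$ satisfies the Dynkin–Specht–Wever identity
$$w=\frac1k\sum w_{i_1\dots i_k}\,[\cdots[[e_{i_1},e_{i_2}],e_{i_3}],\dots,e_{i_k}].$$
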